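# Equal Rewards in Multi-Agent Bandits with Collision: $(2M-2)\log_2\log T$ Collisions Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic multi-agent bandits in which $M$ agents can communicate only by colliding. Zhou, Wang, Yang and Gao (2025) give every agent a fair share of the optimal reward in expectation, up to $O(\log T)$, with $O(\log\log T)$ communication. We determine the cost of extending this guarantee to the agent who actually ends up poorest. Keeping that agent's expected shortfall below $\rho$ takes
$$(2M-2)\log_2\frac{\log T}{\log\rho}+O(1)$$
collisions, for every $\rho$ from just above the optimal logarithmic regret up to $T$. The lower bound holds on every instance, even if the agents know the arm means and share randomness. The matching algorithm needs neither. If the horizon is unknown, a logarithmic shortfall is impossible and the optimal order is $T^{1/3}$.

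## 1 Introduction

In the multi-agent multi-armed bandit (MMAB) problem, $M$ agents repeatedly choose among $K>M$ arms. Agents that choose the same arm collide, earn nothing, and observe the collision. The model describes radios that share channels without a controller. Each radio cares about its own throughput, so the division of the reward matters as well as its total.

Zhou et al. (2025) measure this by the *individual regret* $\max_m\mathbb E[T\bar\mu-Y_m(T)]$. Here $Y_m(T)$ is the total reward of agent $m$, and $\bar\mu$ is the average of the $M$ best means. Their algorithm SynCD gives each agent a $1/M$ share of a logarithmic group regret and spends $O(\log\log T)$ on communication. We ask how far this guarantee can be improved.

The definition averages over chance before it compares agents. Agents that run the same code with i.i.d. random seeds are exchangeable, so their individual regret is exactly the group regret divided by $M$. The leader-follower algorithm DPE1 (Wang et al. 2020) elects its leader at random. It therefore already attains the optimal value, with a bounded expected number of collisions.

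What can still be improved is the fairness guarantee itself. We move the maximum inside the expectation and study the *ex-post individual regret* $\mathbb E[\max_m(T\bar\mu-Y_m(T))]$. For SynCD this is $\Omega(\sqrt T)$, because its final round-robin phase never compensates an unlucky agent. Agents can compensate one another by trading turns on the best arms, but they must first collide to find out who is behind.

**Table 1.** Dependence on $T$ for a fixed instance. The optimal group regret constant $c_\mu$ is defined in Section 3. The ex-post bounds are proved here.

| Algorithm | Group regret | Ex-post individual regret | Collisions |
|---|---|---|---|
| DPE1 | $(c_\mu+o(1))\log T$ | $\Omega(\sqrt{T/\log T})$ infinitely often | $O(1)$ |
| SynCD | $O(\log T)$ | $\Omega(\sqrt T)$ | $O(\log\log T)$ |
| EvenUp (this paper) | $(c_\mu+o(1))\log T$ | $(c_\mu/M+o(1))\log T$ | $(2M-2+o(1))\log_2\log T$ |
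| Any policy | | if $\mathrm{polylog}\,T$ | at least $(2M-2-o(1))\log_2\log T$ |

Our contributions are the following.

**(i)** We prove that ex-post individual regret $\rho$ requires $(2M-2)\log_2(\log T/\log\rho)-O(1)$ expected collisions. Thus $\log\log T$ communication, which is avoidable for the original criterion, is necessary for the ex-post one.

**(ii)** We give an algorithm, EvenUp, that matches this bound up to an additive constant and has asymptotically optimal group regret.

**(iii)** For unknown horizons we prove a tight trade-off between group regret and inequality among the agents. Its best point has ex-post individual regret of order $T^{1/3}$.

## 2 Related Work

Anantharam, Varaiya and Walrand (1987) found the optimal centralized group regret. Boursier and Perchet (2019) matched its order by using collisions as messages. DPE1 (Proutiere and Wang 2019; Wang et al. 2020) matched its constant. Liu and Sellke (2022) showed that agents that never communicate cannot be optimal for all gaps at once. These results concern the cost of learning, whereas our lower bounds hold when there is nothing to learn.

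Bistritz et al. (2020) study max-min fair matchings for heterogeneous agents. Lim, Tan and Soh (2024) study the criterion of Zhou et al. with a central controller. The closest objective to ours is that of Harada, Ito and Sumita (2025), who maximize the expected minimum of realized utilities. Their allocation problem is centralized and has minimax regret $\tilde\Theta(\sqrt T)$. We know of no earlier bound on the communication needed for such an objective.

The number $2M-2$ comes from gossip theory. It is the number of one-way messages that $M$ people need to share all their secrets (Harary and Schwenk 1974). With two-way calls, $2M-4$ suffice for $M\ge4$ (Baker and Shostak 1972). Neither theorem applies directly here, since every participant observes a collision, and silence also carries information. Our main step handles this with a rectangle argument of the kind used in communication complexity (Kushilevitz and Nisan 1997).

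Our algorithm borrows several devices. Exploration by a single leader, and signaling through the position of one collision, come from DPE1. Guessing the best arms and then verifying the guess follows the idea of Jin et al. (2021). Schedules with $\log\log T$ stages appear in batched bandits (Perchet et al. 2016) and, counted back from the deadline, in revenue management (Bumpensanti and Wang 2020). The trade-off in Section 5 resembles that between intervention rate and variance in event-based control (Åström and Bernhardsson 2002).

## 3 Model

There are $M\ge2$ agents and $K>M$ Bernoulli arms. For the analysis we index the arms so that $1>\mu(1)>\dots>\mu(K)>0$. In each round every agent pulls an arm. An agent that is alone on its arm receives and observes an independent reward. Otherwise it receives $0$ and observes only that it collided.

A *policy* maps each agent's own history and random seed to its next arm. Agents know $M$, $K$ and their distinct ranks $1,\dots,M$. As in SynCD, ranks can be obtained from the initialization of DPE1 at constant expected cost. In our lower bounds the policy may depend on $\mu$ and $T$, and the seeds may be correlated.

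Let $Y_m(t)$ be the total reward of agent $m$ after $t$ rounds, and let $\bar Y(t)$ be the average of these totals. Put $\bar\mu=\frac1M\sum_{k\le M}\mu(k)$. The *group regret* and the *inequality* are
$$R(t)=M\,\mathbb E[t\bar\mu-\bar Y(t)],\qquad U(t)=\mathbb E\Big[\bar Y(t)-\min_mY_m(t)\Big].$$
Both are nonnegative, and the ex-post individual regret decomposes as
$$R_{\rm post}(t):=\mathbb E\Big[\max_m\,(t\bar\mu-Y_m(t))\Big]=\frac{R(t)}M+U(t).\tag{1}$$
The *spread* is $\max_mY_m-\min_mY_m$. It lies between $\bar Y-\min_mY_m$ and $M$ times that quantity.

The *number of collisions* $N(T)$ counts $s-1$ each time $s\ge2$ agents share an arm. In particular, a collision of two agents counts once.

A round is *wasteful* if the set of pulled arms is not $[M]=\{1,\dots,M\}$. Such a round costs at least $\Delta=\mu(M)-\mu(M+1)$ in expected reward, so
$$\mathbb E[\text{number of wasteful rounds up to }T]\le R(T)/\Delta.\tag{2}$$

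With $\mathrm{kl}$ the Bernoulli divergence, let
$$c_\mu=\sum_{k>M}\frac{\mu(M)-\mu(k)}{\mathrm{kl}(\mu(k),\mu(M))}.$$
An algorithm with subpolynomial group regret on every instance has $R(T)\ge(c_\mu-o(1))\log T$ (Anantharam et al. 1987). By (1), it also has $R_{\rm post}(T)\ge(c_\mu/M-o(1))\log T$.

Logarithms are natural unless marked. The constants $c,C>0$ and all asymptotic notation may depend on $M$, $K$ and $\mu$, and the constants may change from line to line.

## 4 Algorithms

EvenUp learns the best arms, shares them by round-robin, and then equalizes the agents' totals just before the deadline. Correcting a spread of about $W$ takes about $W$ rounds, which create a new spread of about $\sqrt W$. The correction is therefore repeated at shrinking scales.

### 4.1 Learning Policy

The subroutine Learn$(T)$ gives all agents the same ordered list $(k_1,\dots,k_M)$ of arms. It takes $O(\log^2T)$ rounds and $O(1)$ collisions, and the list equals $(1,\dots,M)$ with probability $1-O(1/T)$. Details are in Section 7.1.

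A *cycle* consists of $M$ rounds in which the agents rotate through the list from distinct positions. Each agent pulls each listed arm once, and everyone knows the schedule. Within a cycle, agent 1 and an agent $j\ge2$ can make one of two trades.

- In a *gift*, they exchange arms in the round where agent 1 is scheduled on $k_1$. This moves expected reward to $j$.
- In a *levy*, they exchange arms in the round where $j$ is scheduled on $k_1$. This moves expected reward to agent 1.

The *value* of a trade is the amount moved, namely $\mu(k_1)-\mu(k)$, where $k$ is the other arm exchanged. Trades cause no collision and no group regret.

### 4.2 Settlement Protocol

The subroutine Settle$(W)$ uses $3(M-1)$ slots. Each slot consists of $2W+1$ cycles, numbered $0,\dots,2W$. To *send* $v\in\{0,\dots,2W\}$ in a slot, the sender pulls the receiver's arm in the first round of cycle $v$. Let $y_m$ be the total of agent $m$ when the call begins.

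> **Algorithm 1: Settle$(W)$**
>
> 1. *Report.* For $j=2,\dots,M$, agent $j$ sends $y_j\bmod(2W+1)$ to agent 1. Agent 1 takes $\hat y_j$ to be the integer in $[y_1-W,y_1+W]$ with this residue, and sets $\hat y_1=y_1$.
> 2. *Reply.* For $j=2,\dots,M$, agent 1 computes $x_j=\frac1M\sum_i\hat y_i-\hat y_j$. Let $\hat\gamma_j$ be its estimate of the value of a gift to $j$ if $x_j\ge0$, and of a levy on $j$ otherwise. Let $n_j$ be an integer in $[-W,W]$ nearest to $x_j/\hat\gamma_j$, or $0$ if $\hat\gamma_j\le0$. Agent 1 sends $n_j+W$ to $j$.
> 3. *Transfer.* For $j=2,\dots,M$, agents 1 and $j$ trade in the first $|n_j|$ cycles of a slot. They make gifts if $n_j>0$ and levies if $n_j<0$.

A call makes exactly $2M-2$ collisions and lasts $d(W)=3M(M-1)(2W+1)\le9M^2W$ rounds.

> **Algorithm 2: EvenUp$(T,\lambda)$, with tolerance $\lambda\in[2,T]$**
>
> 1. Set $W_0=\lceil T^{2/3}\rceil$ and $W_{i+1}=\lceil\sqrt{W_i}\log^3W_i\rceil$. Let $n$ be the first index with $W_n\le\max(\lambda,e^{50})$.
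> 2. Run Learn$(T)$.
> 3. Play cycles until exactly $\sum_{i<n}d(W_i)$ rounds remain, cutting the last cycle short if needed. Agent 1 estimates the listed means from its rewards in this step.
> 4. Run Settle$(W_0),\dots,$ Settle$(W_{n-1})$.

For the finitely many $T$ at which this schedule may not fit, the agents stay on distinct arms.

### 4.3 Theoretical Analysis

**Theorem 1.** *For every $\mu$, uniformly in $\lambda\in[2,T]$, EvenUp$(T,\lambda)$ has the following guarantees.*

*(i) Group regret:* $R(T)\le(c_\mu+o(1))\log T$.

*(ii) Inequality:* $U(T)\le C\lambda$.

*(iii) Collisions:* $N(T)\le(2M-2)\log_2\dfrac{\log T}{\log\lambda}+C$ *in every run.*

Our main result is the converse.

**Theorem 2.** *For every $\mu$ there is a constant $C$ with the following property. For all $T\ge2$ and $\rho\ge2$, every policy with $R_{\rm post}(T)\le\rho$ on $\mu$ satisfies*
$$\mathbb E[N(T)]\ge(2M-2)\log_2\frac{\log T}{\log\rho}-C.$$

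**Proof Sketch of Theorem 2.** Luck that an agent has about $\ell^2$ rounds before the deadline shifts the fair share by about $\ell$. It must therefore influence every other agent before only $\ell$ rounds remain. We show that when regret is small, the first collision between two groups is essentially one-way: one group's luck alone confines its time to a short list. A gossip argument then forces $2M-2$ collisions in each such window. There are $\log_2(\log T/\log\rho)-O(1)$ disjoint windows. The full proof is in Section 7.3.

**Corollary 3.** *Fix $\mu$ and $\varepsilon>0$, and let $T$ be large.*

*(i) Let $(1+\varepsilon)\frac{c_\mu}M\log T\le\rho\le T$. The least expected number of collisions among policies with $R_{\rm post}(T)\le\rho$ is $(2M-2)\log_2\frac{\log T}{\log\rho}+O(1)$. This is attained without knowing $\mu$.*

*(ii) If $\mu$ is known, the optimal value of $R_{\rm post}(T)$ is $\Theta(\log\log T)$.*

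*Proof.* For (i), take $\lambda=\sqrt\rho$. By (1) and Theorem 1, $R_{\rm post}(T)\le\rho/(1+\varepsilon)+o(\rho)\le\rho$. The two collision bounds then differ by a constant.

For the upper bound in (ii), replace Learn by the true list and take $\lambda=2$. Then $U(T)=O(1)$, and only the $O(\log\log T)$ collisions cause group regret. For the lower bound we may assume $R_{\rm post}(T)\le\log T$. Theorem 2 gives $\mathbb E[N(T)]=\Omega(\log\log T)$, and (2) gives $R(T)\ge\Delta\,\mathbb E[N(T)]/M$. Now apply (1). ∎

**Remark.** With $\lambda=2$, EvenUp has asymptotically optimal group regret, and the realized totals of all agents differ by $O(1)$ in expectation. At the other extreme, Theorem 2 shows that $b$ expected collisions force $\max(2,R_{\rm post}(T))\ge T^{c\,2^{-b/(2M-2)}}$. Any bounded collision budget thus gives polynomial ex-post regret.

## 5 Extending to Unknown Horizons

### 5.1 Setup

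EvenUp tolerates a large spread until shortly before round $T$. We now require small ex-post regret at every round, as is necessary when the agents do not know when the game ends.

This is easy for a central controller that knows $\mu$. It gives the $i$-th best arm to the $i$-th poorest agent, so $R(t)=0$. Write $D_m=Y_m-\bar Y$, and let $\nu_m$ be the mean of the arm given to $m$. Then
$$\langle D,\nu\rangle=\frac1M\sum_{i<j}(D_i-D_j)(\nu_i-\nu_j)\le-c\|D\|_2.$$
So $\|D\|_2$ has bounded increments, and its drift is at most a negative constant above a fixed level. Such a process has uniformly bounded mean (Hajek 1982). Hence $R_{\rm post}(t)=O(1)$ for all $t$.

### 5.2 Algorithm

Fix $\alpha\in(0,1/3]$. Anytime-EvenUp$(\alpha)$ works in epochs of lengths $H=2,4,8,\dots$, and counts totals from the start of the current epoch. An epoch begins with Learn$(H)$. It then alternates a *stretch* of $B=\lceil H^{1-\alpha}\rceil$ cycles with a call to Settle$(W)$, where $W=\lceil H^{0.6}\rceil$. Agent 1 takes its estimates from the first stretch. The epoch is cut off after $H$ rounds.

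### 5.3 Theorems

**Theorem 4.** *For every $\mu$ there is $c>0$ such that every policy satisfies, for all $T$,*
$$\big(1+R(T)\big)\Big(1+\max_{t\le T}U(t)\Big)^2\ge cT.$$
*In particular, $\max_{t\le T}R_{\rm post}(t)=\Omega(T^{1/3})$.*

**Theorem 5.** *For every $\mu$ and fixed $\alpha\in(0,1/3]$, Anytime-EvenUp$(\alpha)$ satisfies $R(T)=O(T^\alpha)$ and $U(T)=O(T^{(1-\alpha)/2})$ for all $T$. With $\alpha=1/3$, it has $R_{\rm post}(T)=O(T^{1/3})$.*

Collision sensing removes the first-order cost of decentralization for group regret. For ex-post fairness at all times it does not: with known means, the optimum is $O(1)$ with a controller and $\Theta(T^{1/3})$ without one. Theorem 4 also shows that every anytime policy with logarithmic group regret, such as DPE1, has $R_{\rm post}(T)\ge c\sqrt{T/\log T}$ for infinitely many $T$.

## 6 Conclusion

The fairness guarantee of SynCD can be extended to realized rewards at no first-order cost in regret. This requires a known horizon and $(2M-2+o(1))\log_2\log T$ collisions. Our results are for fixed instances with distinct means, and the additive constants are large. Their best dependence on $M$ and the gaps remains open, as does the ex-post problem for asynchronous agents.

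## 7 Supplementary Materials

### 7.1 Detailed learning phase

Agent 1 can broadcast an ordering of the arms in $O(1)$ rounds. Each other agent waits on its own fixed arm. Agent 1 joins it to send a 1 and pulls a free arm to send a 0.

Put $L=\log T$, $h=\lceil L^2\rceil$ and $\epsilon=L^{-1/5}$. Each step of Learn$(T)$ uses fresh samples of agent 1.

1. The agents rotate through all $K$ arms $\lceil\sqrt L\rceil$ times. Agent 1 broadcasts its empirical ordering $k_1,\dots,k_K$.
2. They play $h$ cycles on $k_1,\dots,k_M$. Agent 1 computes empirical means $\hat\mu$ and sets $v=\hat\mu(k_M)-\epsilon$.
3. For each $i>M$, agents $2,\dots,M$ hold $k_1,\dots,k_{M-1}$ for $h$ rounds. Agent 1 pulls $k_i$ until that arm *passes*, and pulls $k_M$ in any remaining rounds. The arm passes after $r$ pulls if its empirical mean $p_r$ satisfies $p_r<v$ and $r\,\mathrm{kl}(p_r,v)\ge L+2\log L$.
4. Agent 1 broadcasts whether all tested arms passed and $\hat\mu(k_1)>\dots>\hat\mu(k_M)$. If so, the output is $(k_1,\dots,k_M)$. Otherwise the agents rotate through all arms $h$ times, and agent 1 broadcasts its new ordered top $M$ as the output.

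**Lemma 6.** *Learn$(T)$ always uses $O(\log^2T)$ rounds and $O(1)$ collisions. It outputs $(1,\dots,M)$ with probability $1-O(1/T)$, and its group regret is at most $(c_\mu+o(1))\log T$.*

*Proof.* The first claim is immediate. Take $T$ so large that $4\epsilon$ is below every gap between means. By Hoeffding's inequality, the estimates in steps 2 and 4 are accurate to within $\epsilon$, except with probability $O(e^{-2L^{8/5}})=o(1/T)$.

Suppose they are accurate. Then the fallback in step 4 is correct. If it is not used, $k_1,\dots,k_M$ are in their true relative order and $v\le\mu(k_M)$. An error then requires an arm with mean above $v$ to pass. By Chernoff's bound and a union bound over arms and over $r\le h$, this has probability at most $Khe^{-L}/L^2=O(1/T)$.

Step 1 and the broadcasts cost $O(\sqrt L)$ regret. The ordering in step 1 is correct except with probability $O(e^{-c\sqrt L})$. Suppose it is correct and step 2 is accurate. Then step 2 costs nothing, and each test pull of arm $k>M$ costs $\mu(M)-\mu(k)$. This arm passes within
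$$r_k=\left\lceil\frac{L+2\log L}{\mathrm{kl}(\mu(k)+\epsilon,\mu(M)-2\epsilon)}\right\rceil=\frac{(1+o(1))L}{\mathrm{kl}(\mu(k),\mu(M))}$$
pulls, unless $p_{r_k}>\mu(k)+\epsilon$. That exception has probability $O(e^{-cL^{3/5}})$. If no exception occurs, the fallback is not used. Each exception costs $O(L^2)$, so together they contribute $o(1)$. ∎

### 7.2 Proof for EvenUp

**Lemma 7.** *There is $W_*=W_*(\mu)$ such that the following holds for $W\ge W_*$. Suppose Settle$(W)$ starts with the list $(1,\dots,M)$, with estimates accurate to within $W^{-1/2}$, and with spread $S\le W/\log W$. Then it makes $O(1+S)$ trades. With conditional probability at least $1-W^{-3}$, it ends with spread at most $\sqrt W\log^2W$.*

*Proof.* Since $S\le W$, we have $\hat y=y$ and $|x_j|\le S$. The true value $\gamma_j$ of the trade chosen for $j$ is at least $\gamma=\mu(1)-\mu(2)$, and $|\hat\gamma_j-\gamma_j|\le2W^{-1/2}$. For large $W$ this gives $|x_j/\hat\gamma_j|\le2S/\gamma\le W$. Hence $|n_j|\le2S/\gamma+1$, and
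$$|n_j\gamma_j-x_j|\le|n_j|\,|\gamma_j-\hat\gamma_j|+|n_j\hat\gamma_j-x_j|\le2\sqrt W+1.$$

Exact transfers of $x_2,\dots,x_M$ would bring every agent, including agent 1, to the average of $y$. Ordinary cycles give all agents the same expected reward, and the collisions change it by $O(1)$. So the conditional expectations of the final totals differ by $O(\sqrt W)$.

All actions in the call are determined by the history at its start, and the call lasts $O(W)$ rounds. By Hoeffding's inequality, every total is within $\frac14\sqrt W\log^2W$ of its conditional expectation, except with probability $2Me^{-c\log^4W}$. For large $W$ this proves the claim. ∎

**Proof of Theorem 1.** We may assume that $T$ is large. For $i<n$ we have $W_i>e^{50}$, which implies $W_{i+1}\le W_i^{3/4}\le W_i/2$.

*(iii)* Put $z_i=\log W_i$. For $i<n$,
$$z_{i+1}\le\frac{z_i}2\Big(1+\frac{8\log z_i}{z_i}\Big).$$
These $z_i$ decrease geometrically and exceed 50, so the product of the bracketed factors is bounded. If $n\ge1$, then $\log\lambda<z_{n-1}\le C2^{-n}\log T$. Thus $n\le\log_2(\log T/\log\lambda)+C$. Each call makes $2M-2$ collisions, and Learn makes $O(1)$.

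*(i)* A wrong list contributes at most $MT\cdot O(1/T)=O(1)$. With the correct list, regret after Learn arises only in the $O(\log\log T)$ rounds with a collision. Now apply Lemma 6.

*(ii)* Step 3 of EvenUp lasts at least $T/2$ rounds and starts with spread $O(\log^2T)$. By Lemma 6 and Hoeffding's inequality, with probability $1-O(1/T)$ it ends with the correct list, with estimates accurate to within $W_0^{-1/2}$, and with spread at most $W_0/\log W_0$. The complementary event adds $O(1)$ to $U(T)$.

Let $i^*$ be the first index with $W_{i^*}<W_*$ or $i^*=n$. Say that call $i<i^*$ *succeeds* if it ends with spread at most $\sqrt{W_i}\log^2W_i$. This is at most $W_{i+1}/\log W_{i+1}$, so each success supplies the spread hypothesis of Lemma 7 for the next call.

At most $18M^2W_i$ rounds remain when call $i$ starts, and the spread grows by at most 1 per round. If all calls before $i^*$ succeed, the final spread is $O(W_{i^*})=O(\lambda)$. Call $i<i^*$ is the first to fail with probability at most $W_i^{-3}$, and the final spread is then $O(W_i)$. Failures therefore contribute $O(\sum_{i<i^*}W_i^{-2})=O(1)$. ∎

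### 7.3 Proof of the collision lower bound

#### Isolating one agent's luck

Fix a policy and an interval $J$ of $s$ rounds that ends at round $t_0$. Generate the rewards from independent Bernoulli variables as follows.

- In a round $t\in J$, agent $m$ alone on arm $k$ receives $X_t^{(m)}(k)$. Let $\omega_m$ collect all these variables for agent $m$.
- In a round $t\notin J$, whichever agent is alone on arm $k$ receives $X_t(k)$. Let $\xi$ collect all these variables and all seeds.

At most one agent is paid by an arm in any round, so the run has the correct law. It is a function of the independent variables $\xi,\omega_1,\dots,\omega_M$. The history of agent $i$ is determined by $\xi$, $\omega_i$, and the rounds in which $i$ collides from the start of $J$ onward.

Let $\mathcal G_m$ be the $\sigma$-field generated by $\xi$ and $(\omega_i)_{i\ne m}$. Let $Q$ be the event that $J$ contains no wasteful round.

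**Lemma 8.** *For each $m$ there is an integer random variable $Z_m$ with the following properties.*

*(a) On $Q$, the quantities $Y_m(t_0)-Z_m$ and $Y_j(t_0)$, $j\ne m$, coincide with $\mathcal G_m$-measurable variables.*

*(b) If $A$ is a $\mathcal G_m$-measurable set of at most $a$ integers, then $\mathbb P(Z_m\in A)\le Ca/\sqrt s$.*

*Proof.* The run before $J$ depends only on $\xi$. Simulate every agent other than $m$ through $J$ as if it never collided. Let $a_t$ be the least arm in $[M]$ that no simulated agent pulls in round $t$. The simulation and the arms $a_t$ are $\mathcal G_m$-measurable. On $Q$ the simulation is exact and agent $m$ pulls $a_t$. Thus (a) holds with $Z_m=\sum_{t\in J}X_t^{(m)}(a_t)$.

Given $\mathcal G_m$, the variable $Z_m$ is a sum of $s$ independent Bernoulli variables with variances at least $\sigma^2=\min_k\mu(k)(1-\mu(k))$. For $|\theta|\le\pi$, the characteristic function of a summand with mean $p$ has modulus
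$$\big(1-4p(1-p)\sin^2(\theta/2)\big)^{1/2}\le e^{-2\sigma^2\theta^2/\pi^2}.$$
Fourier inversion gives $\mathbb P(Z_m=z\mid\mathcal G_m)\le1/(\sigma\sqrt s)$ for every $z$, which proves (b). ∎

#### A first contact is one-way

Fix an integer $g\ge2$. Let $E$ be the event that $Q$ holds and that at most $g$ rounds up to $T$ are wasteful. Let $\mathcal W$ be the set of wasteful rounds on $E$, and the empty set off $E$. For $P\subseteq[M]$, write $\omega_P=(\omega_i)_{i\in P}$ and define
$$\Lambda_P=\{t\le T:\ \mathbb P(t\in\mathcal W\mid\xi,\omega_P)\ge g^{-4}\}.$$
Since $|\mathcal W|\le g$, we have $|\Lambda_P|\le g^5$.

For $\emptyset\ne P\subsetneq[M]$, let $\tau_P$ be the first round in $(t_0,T]$ in which an agent in $P$ and an agent outside $P$ pull the same arm. Set $\tau_P=\infty$ if there is none.

**Lemma 9.** *The event $F_P=E\cap\{\tau_P<\infty,\ \tau_P\notin\Lambda_\emptyset\cup\Lambda_P\cup\Lambda_{P^c}\}$ has probability at most $2/g$.*

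*Proof.* Fix $\xi$, and let $\delta$ be the conditional probability of $F_P$. Draw two copies $x,x'$ of $\omega_P$ and two copies $y,y'$ of $\omega_{P^c}$, all independent. They define four runs, $(x,y)$, $(x,y')$, $(x',y)$ and $(x',y')$.

By two applications of Cauchy–Schwarz, all four runs lie in $F_P$ with probability at least $\delta^4$. By symmetry, with probability at least $\delta^4/4$ this holds and $t=\tau_P(x,y)$ is also a minimum of the four values of $\tau_P$.

On this event, none of the four runs has a collision between $P$ and $P^c$ from the start of $J$ through round $t-1$. By induction on rounds, the actions of $P$ through round $t$ agree in any two of these runs with the same first argument. The same holds for $P^c$ and the second argument. Let $o(\cdot,\cdot)\in\mathbb Z^K$ count the agents on each arm in round $t$. Then
$$o(x,y)=o(x,y')+o(x',y)-o(x',y').$$
Run $(x,y)$ has a collision in round $t$, so the left side is not the indicator vector of $[M]$. Hence one of the three vectors on the right is not that indicator either. All four runs lie in $E$, so
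$$t\in\mathcal W(x,y')\cup\mathcal W(x',y)\cup\mathcal W(x',y').\tag{3}$$

Now condition only on a pair $(x,y)\in F_P$. This fixes $t$, which lies outside $\Lambda_P$, $\Lambda_{P^c}$ and $\Lambda_\emptyset$. By the definition of these lists, each of the three sets in (3) contains $t$ with conditional probability less than $g^{-4}$. Therefore $\delta^4/4\le3g^{-4}$, and $\delta\le2/g$. ∎

#### Counting collisions

Put $E'=E\setminus\bigcup_PF_P$ and $\mathcal L_m=\bigcup_{P\not\ni m}\Lambda_P$. The list $\mathcal L_m$ is $\mathcal G_m$-measurable and has at most $2^{M-1}g^5$ elements.

Fix $t_1\in[t_0,T]$. List the collisions in $(t_0,t_1]$ chronologically as $(u_1,S_1),\dots,(u_n,S_n)$, where $u_q$ is the round and $S_q$ is the set of agents sharing the arm. Simultaneous collisions involve disjoint sets and are ordered by any fixed rule. Let $w=\sum_q(|S_q|-1)$ be their contribution to $N(T)$.

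Define the set of agents *informed about $m$* by $I_m^0=\{m\}$ and
$$I_m^q=\begin{cases}I_m^{q-1}\cup S_q&\text{if }S_q\cap I_m^{q-1}\ne\emptyset\text{ and }u_q\notin\mathcal L_m,\\ I_m^{q-1}&\text{otherwise.}\end{cases}$$

**Lemma 10.** *On $E'$, if $w<2M-2$, then $j\notin I_m^n$ for some agents $m\ne j$.*

*Proof.* After $q$ collisions, consider the connected components of the hypergraph on $[M]$ with edges $S_1,\dots,S_q$. Each $I_m^q$ lies inside the component of $m$. Define the *excess* of a component $P$ by
$$e(P)=\sum_{i\le q:\,S_i\subseteq P}(|S_i|-1)-(|P|-1).$$
We claim that every component $P$ contains a *witness* $m$ with $|I_m^q|\le e(P)+1$. This implies $e(P)\ge0$. The claim is true for $q=0$, and step $q$ affects only the components that $S_q$ meets.

If $S_q$ lies in one component, its excess grows by $|S_q|-1$. The informed set of its witness grows by at most that much.

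Otherwise $S_q$ joins components $P_1,\dots,P_r$ with $2\le r\le|S_q|$. The new excess is $\sum_ie(P_i)+|S_q|-r$, which is at least every $e(P_i)$. No earlier collision connects $P_1$ to its complement, so $u_q=\tau_{P_1}$. On $E'$, one of two cases holds.

- If $u_q\in\Lambda_{P_1}$, then $u_q\in\mathcal L_m$ for every $m\in P_2$.
- If $u_q\in\Lambda_\emptyset\cup\Lambda_{P_1^c}$, then $u_q\in\mathcal L_m$ for every $m\in P_1$.

In either case one of the old witnesses keeps its informed set, and so is a witness for the new component. This proves the claim.

If every $I_m^n$ equals $[M]$, there is a single component, and its witness gives $M\le w-(M-1)+1$. That is, $w\ge2M-2$. ∎

The next lemma shows that an uninformed agent can barely respond to the luck of $m$, even by drawing inferences from silence.

**Lemma 11.** *For $m\ne j$ there is a $\mathcal G_m$-measurable set $A_{m,j}$ of at most $Cg^{10M}$ integers such that $Y_j(t_1)\in A_{m,j}$ whenever $Q$ holds, $w<2M-2$ and $j\notin I_m^n$.*

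*Proof.* Describe each collision $q$ by the set $S_q$ together with the position of $u_q$ in $\mathcal L_m$, or a blank if $u_q\notin\mathcal L_m$. Since $n\le w<2M$, there are at most $(4^Mg^5)^{2M}$ descriptions of the whole sequence. A description determines all the sets $I_m^q$.

We show by induction on $q$ that the description and $(\xi,(\omega_i)_{i\ne m})$ determine $u_q$ whenever $S_q\not\subseteq I_m^q$. This is immediate if $u_q\in\mathcal L_m$.

Otherwise $S_q$ is disjoint from $I_m^{q-1}$, and in particular $m\notin S_q$. Every earlier collision $q'$ that involves a member of $S_q$ then satisfies $S_{q'}\not\subseteq I_m^{q'}$, so its round is already determined. Let $u$ be the latest of these rounds, or $t_0$ if there are none. We have $u<u_q$, because an agent takes part in at most one collision per round.

Simulate each member of $S_q$ from the start of $J$, giving it its known collisions and no others. On $Q$ this reproduces its actions through round $u_q$. No member of $S_q$ collides strictly between $u$ and $u_q$. Hence $u_q$ is the first round after $u$ in which the simulated agents all pull the same arm. This completes the induction.

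If $j\notin I_m^n$, every collision that involves $j$ satisfies $S_q\not\subseteq I_m^q$. So all collision rounds of $j$ in $(t_0,t_1]$ are determined, and hence so is $Y_j(t_1)$. Let $A_{m,j}$ be the set of outputs of this decoding over all descriptions, ignoring those on which it fails. ∎

#### One window, and then all windows

**Lemma 12.** *Suppose $R_{\rm post}(T)\le\rho$ with $\rho\ge2$. Let $\ell\ge1$ and $g\ge2$ be integers with $\ell^2g^{23M}\le T$. With probability at least $1-C\rho/g$, the rounds in $(T-\ell^2g^{23M},\,T-\ell]$ contribute at least $2M-2$ to $N(T)$.*

*Proof.* Set $t_1=T-\ell$ and $s=\ell^2g^{20M+4}$. Since $\ell+gs\le\ell^2g^{23M}$, the window contains $g$ disjoint intervals of length $s$. By (1) and (2), the expected number of wasteful rounds is at most $M\rho/\Delta$. So one of these intervals, which we take as $J$, has $\mathbb P(Q^c)\le M\rho/(\Delta g)$.

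Let $E''=E'\cap\{\bar Y(T)-\min_iY_i(T)\le g\}$. Markov's inequality, the bound $U(T)\le\rho$ and Lemma 9 give
$$1-\mathbb P(E'')\le\frac{2M\rho}{\Delta g}+\frac\rho g+\frac{2^{M+1}}g\le\frac{C\rho}g.$$

In each round $t>t_0$ that is not wasteful, the agents together earn $\sum_{k\le M}X_t(k)$. This depends only on $\xi$, however the arms are assigned. A wasteful round changes that amount by at most $M$. By Lemma 8(a), there is therefore a $\mathcal G_m$-measurable variable $V_m$ such that, on $E$,
$$|M\bar Y(T)-Z_m-V_m|\le Mg.$$
On $E''$ every agent $j$ has $|Y_j(T)-\bar Y(T)|\le(M-1)g$. Also $|Y_j(T)-Y_j(t_1)|\le\ell$. Together these give
$$|Z_m+V_m-MY_j(t_1)|\le M^2g+M\ell.$$

Suppose that $E''$ holds and $w<2M-2$. By Lemmas 10 and 11, $Y_j(t_1)\in A_{m,j}$ for some $m\ne j$. Then $Z_m$ is within $M^2g+M\ell$ of $Ma-V_m$ for some $a\in A_{m,j}$. For each fixed pair $(m,j)$, this confines $Z_m$ to a $\mathcal G_m$-measurable set of at most $C\ell g^{10M+1}$ integers. By Lemma 8(b) and a union bound over pairs,
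$$\mathbb P(E'',\ w<2M-2)\le\frac{C\ell g^{10M+1}}{\sqrt s}=\frac Cg.$$
The interval $(t_0,t_1]$ lies in the window, so the lemma follows. ∎

**Proof of Theorem 2.** Let $g_i=2^i\lceil\rho\rceil$, $\ell_0=1$ and $\ell_{i+1}=\ell_i^2g_i^{23M}$. Then
$$\log\ell_r=23M\cdot2^r\sum_{i<r}2^{-i-1}\log g_i\le23M\cdot2^r\log(2\lceil\rho\rceil)\le69M\cdot2^r\log\rho.$$
Take $r=\big\lfloor\log_2\frac{\log T}{69M\log\rho}\big\rfloor$. If $r\le0$, the theorem holds trivially for large enough $C$.

Otherwise $\ell_r\le T$, and the windows $(T-\ell_{i+1},T-\ell_i]$ for $0\le i<r$ are disjoint. Applying Lemma 12 to each gives
$$\mathbb E[N(T)]\ge(2M-2)\sum_{i<r}(1-C2^{-i})\ge(2M-2)(r-2C).$$
Since $r\ge\log_2(\log T/\log\rho)-\log_2(69M)-1$, the theorem follows. ∎

### 7.4 Proofs for unknown horizons

**Proof of Theorem 4.** Let $J$ be any interval of length $s$, ending at $t_0$, with $\mathbb P(Q)\ge3/4$. By Markov's inequality, $|Y_1(t_0)-Y_2(t_0)|\le4MU(t_0)$ with probability at least $3/4$. By Lemma 8(a), with probability at least $1/2$ the variable $Z_1$ then lies in a $\mathcal G_1$-measurable set of at most $8MU(t_0)+1$ integers. Lemma 8(b) gives
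$$1+U(t_0)\ge c\sqrt s.\tag{4}$$

Let $g=\lfloor4R(T)/\Delta\rfloor+1$. If $g>T$, then $R(T)\ge\Delta T/4$ and we are done. Otherwise take $g$ disjoint intervals of length $s=\lfloor T/g\rfloor\ge T/(2g)$. By (2), one of them has $\mathbb P(Q)\ge3/4$. Then (4) gives $g\,(1+\max_{t\le T}U(t))^2\ge cT$, which is the first claim. The second follows from (1). ∎

Inequality (4) also gives the entry for SynCD in Table 1. By the analysis of Zhou et al., with probability tending to one SynCD spends the last $\lfloor T/2\rfloor$ rounds in round-robin on the best arms. Hence it has $U(T)=\Omega(\sqrt T)$.

**Proof of Theorem 5.** The finitely many short epochs contribute $O(1)$, so consider an epoch with $H$ large. Count totals from its start. A wrong output of Learn has probability $O(1/H)$ and adds $O(1)$ to both the regret and the expected spread.

Condition on a run of Learn with the correct output. This fixes the timetable of the epoch. At most $H^\alpha$ calls to Settle begin, and each costs $O(1)$ regret. With Lemma 6, the group regret of the epoch is $O(\log H+H^\alpha)$.

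Let $\mathcal A$ be the event that the following three conditions hold.

- The estimates are accurate to within $W^{-1/2}$.
- Every call starts with spread at most $W/\log W$.
- Every completed call ends with spread at most $\sqrt W\log^2W$.

The estimates use $B\ge H^{2/3}$ samples per arm, so they fail with probability $O(e^{-cH^{1/15}})$. A stretch adds more than $H^{0.55}$ to the spread with probability $O(e^{-cH^{0.1}})$. Learn leaves spread $O(\log^2H)$, and $\sqrt W\log^2W+H^{0.55}\le W/\log W$ for large $H$. Induction over the calls with Lemma 7 gives $\mathbb P(\mathcal A^c)=O(H^\alpha W^{-3})=O(1/H)$.

Fix a round $t$ of the epoch. During Learn the spread is $O(\log^2H)$. After Learn, consider the last stretch that began at or before $t$, and the call that follows it. Let $D_1$ be the largest absolute deviation of an agent's reward from its conditional mean over the part of this stretch up to $t$. Define $D_2$ in the same way for the call. Then $\mathbb E[D_1]=O(\sqrt B)$ and $\mathbb E[D_2]=O(\sqrt W)$.

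On $\mathcal A$, the stretch starts with spread at most $\sqrt W\log^2W$ and adds at most $2D_1+O(1)$. By Lemma 7, the call makes $O(1+S)$ trades, where $S$ is its starting spread. So on $\mathcal A$ the spread at round $t$ is
$$O\big(\sqrt W\log^2W+D_1+D_2\big).$$
Off $\mathcal A$ it is at most $H$. Since $\sqrt W\log^2W=O(H^{1/3})=O(\sqrt B)$, the expected spread is $O(H^{(1-\alpha)/2})$ at every round of the epoch.

The spread of a sum of vectors is at most the sum of their spreads. Summing the geometric series over the epochs that begin by round $T$ proves both bounds. ∎
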